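# Self-Normalized SVRPG Is a Natural Policy Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Variance-Reduced Policy Gradient (SVRPG) uses importance weights to keep its gradient estimate unbiased. Its practical variant normalizes the weights, accepting some bias in return for lower variance. We ask what this bias does. We show that it is a restoring force in the Fisher metric, and that with a suitable constant baseline each epoch performs a natural gradient step. The result includes plain SVRG with no importance weights at all. We then prove that I) the biased algorithm finds a near-optimal policy with a number of trajectories polynomial in $1/\epsilon$, without gradient domination, Fisher non-degeneracy, or any coverage assumption on its iterates; II) it needs only $\tilde O(\epsilon^{-2})$ trajectories when the Fisher matrix is non-degenerate; and III) on a three-action task that the biased algorithm solves, the unbiased algorithm with identical meta-parameters stays suboptimal forever with probability at least $9/10$.

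## 1 Introduction

An agent that improves its policy also changes the data it will see next. This is the main obstacle to bringing variance reduction from supervised learning to reinforcement learning. SVRG (Johnson & Zhang, 2013) evaluates each sample at two parameters, the current one and a snapshot, but a trajectory can be drawn from only one of the two policies. Papini et al. (2018) removed the resulting bias with an importance weight and proved that their algorithm, SVRPG, approaches a stationary point.

On their two harder benchmarks they used a variant with self-normalized weights, which is biased again and came with no guarantee. They also suggested two separate developments: a baseline designed for SVRPG, and the use of the natural gradient.

Self-normalization is usually judged by the size of its bias. We ask about the direction of the bias: *what does an epoch of the biased algorithm compute?* The answer connects the two suggestions. A constant baseline has no effect on the mean of the unbiased update. After self-normalization, it multiplies a Fisher-vector product that the algorithm never forms explicitly. The inner loop becomes an iterative solver for the natural gradient, and the baseline sets the step size.

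This changes which problems the algorithm can solve. Existing global guarantees for variance-reduced policy gradient, up to the recent one of Cesani et al. (2026), rely on conditions under which a small gradient implies a good policy. The guarantee we prove for the biased algorithm holds on tasks where that implication is false and where unbiased SVRPG fails.

Section 2 gives the background and Section 3 identifies the bias. Section 4 states the convergence guarantees, which are discussed in Section 5 and compared with earlier work in Section 6. Section 7 presents the task that separates the two algorithms. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Policy Gradient

We consider an episodic Markov Decision Process (MDP) with horizon $H$ and measurable state and action spaces. The state records the step $h\in\{0,\dots,H-1\}$, so a discount factor can be absorbed into the reward. Rewards are non-negative, and every trajectory has return $R(\tau)=\sum_h r(s_h,a_h)\le1$.

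Policies $\pi_\theta(\cdot|s)$ are positive densities, twice continuously differentiable in $\theta\in\mathbb R^d$. We write $p_\theta$ and $\mathbb E_\theta$ for the trajectory law and its expectation, $J(\theta)=\mathbb E_\theta R$ for the performance, and $V^\theta,Q^\theta,A^\theta$ for the value, action-value and advantage functions. Let
$$\psi_\theta(s,a)=\nabla\ln\pi_\theta(a|s),\qquad \sigma(\tau|\theta)=\sum_h\psi_\theta(s_h,a_h),\qquad g(\tau|\theta)=\sum_hR_h\,\psi_\theta(s_h,a_h).$$
Here $R_h$ is either the whole return (REINFORCE) or the return from step $h$ on (G(PO)MDP). The policy gradient and the Fisher matrix are
$$\nabla J(\theta)=\mathbb E_\theta\, g=\mathbb E_\theta\sum_hA^\theta\psi_\theta,\qquad F(\theta)=\mathbb E_\theta\,\sigma\sigma^\top=\mathbb E_\theta\sum_h\psi_\theta\psi_\theta^\top ,$$
with summands evaluated at $(s_h,a_h)$. A natural gradient (Kakade, 2002) is a solution of $Fu=\nabla J$. Equivalently, it minimizes the on-policy loss
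$$\mathcal L_\theta(u)=\mathbb E_\theta\sum_h\big(A^\theta-\langle\psi_\theta,u\rangle\big)^2 .$$

The following assumption is in force throughout. It follows from Assumption 4.1 of Papini et al. (2018) after rescaling $\theta$. Norms are Euclidean or spectral.

**Assumption 2.1** (On the regularity of the policy). For all $\theta$ and $\tau$,
$$\sum_h\|\psi_\theta(s_h,a_h)\|\le1,\qquad \sum_h\|\nabla\psi_\theta(s_h,a_h)\|\le1.$$

Thus $g$ and $\sigma$ have norm at most 1 and are 1-Lipschitz in $\theta$. Moreover $0\preceq F\preceq I$ and $\|\nabla^2V^\theta(s)\|\le2$.

### 2.2 Stochastic Variance-Reduced Policy Gradient

Subtracting the constant baseline $-c$ gives the unbiased estimator $g_c=g+c\sigma$. This is the same as paying a bonus $c$ at the end of every episode.

> **Algorithm 1.** Start from $\tilde\theta^0$. For $k=0,\dots,K-1$:
>
> 1. Set $\theta_0=\tilde\theta=\tilde\theta^k$. Sample $N$ trajectories from $p_{\tilde\theta}$, and let $\hat\mu$ be the average of $g_{c_0}(\cdot|\tilde\theta)$ over them.
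> 2. For $t=0,\dots,m-1$, sample $\tau_1,\dots,\tau_B$ from $p_{\theta_t}$, let $\omega_i=p_{\tilde\theta}(\tau_i)/p_{\theta_t}(\tau_i)$, and set
> $$\theta_{t+1}=\theta_t+\alpha v_t,\qquad v_t=\hat\mu+\frac1B\sum_ig_c(\tau_i|\theta_t)-\frac1\Omega\sum_i\omega_i\,g_c(\tau_i|\tilde\theta).$$
> 3. Set $\tilde\theta^{k+1}=\theta_m$.

The choice $\Omega=B$ gives *unbiased SVRPG*, and $\Omega=\sum_i\omega_i$ gives *self-normalized SVRPG*. In the second case with $B=1$ the weight cancels, leaving plain SVRG.

We allow $c_0\in\{0,c\}$. With $c_0=c$, these are the constant-step updates of Papini et al. (2018) for the estimator $g_c$. With $c_0=0$, the snapshot is cheaper to estimate.

## 3 The Bias of Self-Normalization

Fix $\theta$ and $\tilde\theta$, and let $\delta=\theta-\tilde\theta$. For a mini-batch from $p_\theta$ and $f\in\{g,\sigma\}$, define
$$\Delta[f]=\frac1B\sum_if(\tau_i|\theta)-\sum_i\frac{\omega_i}{\sum_j\omega_j}f(\tau_i|\tilde\theta).$$
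The self-normalized direction is $\hat\mu+\Delta[g]+c\Delta[\sigma]$.

**Lemma 3.1.** *For every $B\ge1$ and $f\in\{g,\sigma\}$, we have $\|\Delta[f]\|\le2\|\delta\|$ and*
$$\Big\|\mathbb E\Delta[f]-\big(\mathbb E_\theta f(\cdot|\theta)-\mathbb E_{\tilde\theta}f(\cdot|\tilde\theta)\big)+\tfrac1B\,\mathbb E_{\tilde\theta}\big[f(\cdot|\tilde\theta)\sigma(\cdot|\tilde\theta)^\top\big]\delta\Big\|\le10\|\delta\|^2 .$$
*In particular, $\|\mathbb E\Delta[\sigma]+F(\tilde\theta)\delta/B\|\le10\|\delta\|^2$.*

To first order, the baseline therefore adds the force $-(c/B)F\delta$, where $F=F(\tilde\theta)$. With $\Omega=B$, the corresponding term has mean exactly zero. Define
$$\eta=B/c,\qquad\lambda=\alpha m/\eta .$$
If we keep only this force and the snapshot gradient, an epoch moves the parameter by approximately
$$\eta\,(I-e^{-\lambda F})F^{+}\nabla J(\tilde\theta).$$
This is a natural gradient step of size $\eta$, damped along the eigenvalues below $1/\lambda$. The calculation is only a guide, and Lemmas A.2 and A.3 make it rigorous. Given $\eta>0$, $\lambda\ge1$ and a confidence parameter $\iota\ge1$, they use the meta-parameters
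$$c=B/\eta,\qquad m\ge800\,\iota B^2\lambda^2(1+\ln m),\qquad\alpha=\eta\lambda/m. \tag{1}$$
The smallest admissible $m$ is $\tilde O(\iota B^2\lambda^2)$.

## 4 Convergence Guarantees of Self-Normalized SVRPG

We compare the algorithm with a Markov policy $\pi^\circ$, which need not belong to the parametric class. Two issues can prevent global convergence, and we make one assumption for each.

*1) Expressiveness.* The scores must approximate the advantage. We measure the error only on the policy's own trajectories.

**Assumption 4.1** (On compatible approximation). There are $D\ge1$ and $\epsilon_{\rm app}\ge0$ such that every $\theta$ admits a vector $w$ with $\|w\|\le D$ and $\mathcal L_\theta(w)\le\epsilon_{\rm app}^2$.

*2) Exploration.* The actions of $\pi^\circ$ must have some probability at the start. Nothing is assumed about later policies or about state distributions.

**Assumption 4.2** (On the initial policy). There is $\kappa<\infty$ such that $\pi^\circ(a|s)\le\kappa\,\pi_{\tilde\theta^0}(a|s)$ for all $s,a$.

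With finitely many actions and a uniform initial policy, every $\pi^\circ$ satisfies this with $\kappa=|\mathcal A|$. Appendix B checks the other assumptions for log-linear policies. Let
$$\Gamma=H(1+\kappa)^{H(H+1)/2}.$$

**Theorem 4.3** (Global convergence). *Suppose Assumptions 4.1 and 4.2 hold. Fix $B\ge1$, $\rho\in(0,1)$ and $\epsilon\in(0,1]$ with $\epsilon\ge\epsilon_{\rm app}\sqrt\Gamma$. Run self-normalized SVRPG with (1), where*
$$\lambda=\frac{\Gamma D^2}{\epsilon^2},\quad \eta=\frac1{260BD\lambda},\quad K=\Big\lceil\frac1{\eta\epsilon}\Big\rceil,\quad\iota=\ln\frac{6K}\rho,\quad N\ge2\iota(2+c_0)^2\lambda^2 .$$
*Then, with probability at least $1-\rho$,*
$$J(\pi^\circ)-J(\tilde\theta^K)\le\big(H\ln(1+\kappa)+7\ln K+57\big)\,\epsilon .$$

With the smallest admissible $m$ and $N$, the number of trajectories is $\tilde O(B^4D^7\Gamma^3\epsilon^{-7})$ for $c_0=0$. For $c_0=c$, the dependence on the accuracy is $\tilde O(\epsilon^{-11})$. We note that: I) the bound has no explicit dependence on $d$, on the number of states, or on the smallest Fisher eigenvalue; II) no bound on the variance of the importance weights is assumed; III) all trajectories come from the current policy and the given initial state distribution.

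We do not claim that these exponents are optimal. Under the stronger assumption that is standard in this literature, the rate improves considerably.

**Assumption 4.4** (On the Fisher matrix and the transfer error). The divergence $\mathcal K=\mathrm{KL}(p_{\pi^\circ}\|p_{\tilde\theta^0})$ is finite. There are $\mu\in(0,1]$ and $\epsilon_{\rm bias}\ge0$ such that, for every $\theta$, $F(\theta)\succeq\mu I$ and
$$\mathbb E_{\pi^\circ}\sum_h\big(A^\theta-\langle\psi_\theta,F(\theta)^{-1}\nabla J(\theta)\rangle\big)\le\epsilon_{\rm bias}.$$

**Theorem 4.5** (Non-degenerate case). *Suppose Assumption 4.4 holds, and fix $B\ge1$ and $\epsilon\in(0,1]$. Run self-normalized SVRPG with $N=1$, $c_0=0$ and (1), where*
$$\lambda=\frac1\mu\ln\frac e{\mu\epsilon},\quad\eta=\frac{\epsilon}{260B\lambda^3},\quad K=\Big\lceil\frac{1+\mathcal K}{\eta\epsilon}\Big\rceil,\quad\iota=\ln\frac{4K}\epsilon .$$
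*Then*
$$J(\pi^\circ)-\frac1K\sum_{k<K}\mathbb EJ(\tilde\theta^k)\le\epsilon_{\rm bias}+6\epsilon .$$

This takes $\tilde O\big((1+\mathcal K)B^4\mu^{-5}\epsilon^{-2}\big)$ trajectories. For $B=1$, the rate is obtained without evaluating any importance weight, Hessian-vector product or Fisher-vector product.

## 5 Remarks on Self-Normalized SVRPG

### 5.1 Dependence on the Horizon

Some exponential dependence on $H$ is unavoidable in Theorem 4.3. Consider a binary tree with one rewarded leaf and a tabular softmax policy. The assumptions hold with $\kappa=2$ and $D=2H^{3/2}$, yet any method needs order $2^H$ trajectories to find the leaf.

When transitions are deterministic, even with a random initial state, the bound simplifies. We may take $\Gamma=1+\kappa$, where $\kappa$ now bounds the trajectory ratio $p_{\pi^\circ}/p_{\tilde\theta^0}$. To see this, apply Lemma A.4 with the whole action sequence regarded as one action. Its advantage is $\sum_hA^\theta$ and its score is $\sigma$. The loss $\mathcal L_\theta$ is unchanged because the residuals $A^\theta-\langle\psi_\theta,u\rangle$ are martingale differences.

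### 5.2 An Implicit Trust Region

For $B=1$ and an exponential family $\pi_\theta(a|s)\propto e^{\langle\theta,\phi(s,a)\rangle}$, the bias has an exact form. The difference $\psi_\theta-\psi_{\tilde\theta}$ is the difference of the mean features under the two policies, so with REINFORCE
$$v_t=\hat\mu-(R(\tau)+c)\,\nabla_\theta\sum_h\mathrm{KL}\big(\pi_{\tilde\theta}(\cdot|s_h)\,\|\,\pi_\theta(\cdot|s_h)\big)\Big|_{\theta=\theta_t}.$$
Plain SVRG thus applies the penalty used by trust-region methods (Schulman et al., 2015), with the return as its coefficient.

### 5.3 Baseline and Mini-Batch Size

The effective step size is $B/c$, so a larger mini-batch weakens the effect. A large $c$ is a poor baseline for ordinary variance reduction, but it is what the theorems require. If the returns of a task already lie in $[c,c+1]$, running the algorithm with no baseline is the case $c_0=c$.

## 6 Related Work

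Later analyses of SVRPG and its recursive versions improved the rate of convergence to stationary points and weakened the assumption on the weights (Xu et al., 2019; 2020; Paczolay et al., 2024). Their global guarantees use Fisher non-degeneracy (Liu et al., 2020; Ding et al., 2022), local invertibility of the occupancy map (Zhang et al., 2021), or gradient domination (Cesani et al., 2026). Theorem 4.3 uses none of these.

The $\tilde O(\epsilon^{-2})$ rate of Theorem 4.5 is known for methods that use Hessian-vector products (Fatkhullin et al., 2023), explicit natural gradients (Mondal & Aggarwal, 2024), or defensive importance weights (Cesani et al., 2026). The best rate we know for a method that uses none of them is $\tilde O(\epsilon^{-2.5})$ (Fatkhullin et al., 2023). That result concerns the last iterate, while ours concerns the average.

Several of our ingredients have precedents. The order-$1/B$ bias of self-normalization is classical (see Agapiou et al., 2017). Reward-weighted curvature appears in expectation-maximization for policy search (Dayan & Hinton, 1997; Furmston & Barber, 2012). The linear recursion that we find in the inner loop is used deliberately by Agarwal et al. (2017). Arnal et al. (2025) showed that baselines change the limit of off-policy REINFORCE when importance weights are omitted; see also Cao et al. (2026). Huang et al. (2026) study linear softmax policies with an explicit KL penalty whose reference is reset, a role played here by the snapshot. We know of no earlier work that identifies an epoch of self-normalized SVRPG with a natural gradient step.

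Our analysis of the outer loop builds on the regret lemma of Agarwal et al. (2021). Their guarantees with function approximation assume a bounded transfer error or an exploratory restart distribution. Hu et al. (2022) and Li & Lan (2023) showed that mirror-descent updates retain enough probability on good actions without forced exploration, in finite-state MDPs under mixing conditions. Lemma A.4 establishes a property of this kind for general smooth policies, with only on-policy mean-square accuracy. Exploration bonuses give a much better dependence on $H$ in linear MDPs (Liu et al., 2023), but they require a different algorithm.

Finally, Lin et al. (2025) showed that exact softmax policy gradient can fail even when rewards are linear in the features. The task in the next section is of their type. We add a proof that the failure survives the sampling noise of SVRPG over an infinite run.

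## 7 A Task Where the Unbiased Algorithm Fails

Take one state, $H=1$, and three actions with rewards $\frac12,0,1$. The policy is log-linear with features $0,\ \phi,\ \phi+\phi'$ in $\mathbb R^2$, where $\|\phi\|=\|\phi'\|=\frac12$ and $\langle\phi,\phi'\rangle=\frac18$. Write
$$x=e^{\langle\theta,\phi\rangle},\qquad y=e^{\langle\theta,\phi'\rangle},\qquad\text{so that}\qquad\pi_\theta\propto(1,x,xy),$$
and start from $x=y=1/200$.

The features have diameter less than 1, so Assumption 2.1 holds. The vector $w$ with $\langle w,\phi\rangle=-\frac12$ and $\langle w,\phi'\rangle=1$ has $\|w\|^2=28/3$ and represents every advantage exactly. Hence Assumption 4.1 holds with $D=4$ and $\epsilon_{\rm app}=0$. The optimal policy, whose value is 1, satisfies Assumption 4.2 with $\kappa=40201$.

**Theorem 7.1** (Failure of unbiased SVRPG). *For every $T>0$ there is $\chi_0(T)>0$ with the following property. Run unbiased SVRPG on this task for infinitely many epochs, with $\alpha m=T$, any real $c_0$ and $c$, and*
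$$\chi:=\frac{(1+|c_0|)^2}N+\frac{(1+|c|)^2}{mB}\le\chi_0(T).$$
*Then, with probability at least $9/10$, every iterate has $J\le\frac12$.*

The unbiased algorithm therefore fails for every step size, epoch length and constant baseline once its batches are large enough. The theorem says nothing about very noisy runs.

The two algorithms can be compared at identical meta-parameters. In Theorem 4.3, $\alpha m=1/(260BD)$ does not depend on $\epsilon$, and $m$ and $N$ are only bounded from below. Enlarging them by a factor that depends only on $B$ gives $\chi\le\chi_0$. With these values and $c_0=0$, the self-normalized algorithm reaches $J\ge1-\tilde O(\epsilon)$ with high probability after $\tilde O(\epsilon^{-7})$ trajectories. If $\sum_i\omega_i$ is replaced by $B$ and nothing else is changed, the algorithm never exceeds $J=\frac12$, with probability at least $9/10$.

## 8 Conclusion

The bias of self-normalized SVRPG acts as a preconditioner. With a constant baseline, it turns the algorithm into a natural gradient method and gives it a global guarantee that the unbiased version lacks. Our meta-parameters are conservative, and we have not studied how much of the reported empirical gain from self-normalization comes from this effect. Sharper exponents in Theorem 4.3 and an extension to unbounded scores remain open.

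## Appendix A: Proofs

We use three published results.

* **Pinelis (1994, Theorem 3.5).** If $X_j$ are martingale differences in $\mathbb R^d$ with $\|X_j\|\le b_j$, then $\Pr(\|\sum_jX_j\|\ge t)\le2\exp\big(-t^2/(2\sum_jb_j^2)\big)$.
* **Bennett (1962).** If $X_j$ are independent, centred and real, with $|X_j|\le b$ and total variance at most $v$, then $\Pr(\sum_jX_j\ge t)\le(ev/(bt))^{t/b}$.
* **Kakade & Langford (2002).** $J(\pi^\circ)-J(\theta)=\mathbb E_{\pi^\circ}\sum_hA^\theta(s_h,a_h)$.

### Definitions

Within an epoch, let $F=F(\tilde\theta)$ and $\|u\|_F=\|F^{1/2}u\|$. Define
$$\xi=\hat\mu-\nabla J(\tilde\theta),\quad u_t=\frac{\theta_t-\tilde\theta}\eta,\quad\beta=\frac\alpha\eta=\frac\lambda m,\quad P=I-\beta F,\quad S_t=\beta\sum_{j<t}P^j .$$
Under (1), $\beta\le1$.

### Basic Lemmas

**Proof of Lemma 3.1.** Let $z_i=-\ln\omega_i$. Assumption 2.1 gives
$$|z_i|\le\|\delta\|,\qquad|z_i-\langle\sigma(\tau_i|\tilde\theta),\delta\rangle|\le\tfrac12\|\delta\|^2 .$$
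For $t\in[0,1]$, let $q(t)$ be the probability vector proportional to $(e^{-tz_i})_i$. Then $\|q'(t)\|_1$ is the mean absolute deviation of $z$ under $q(t)$, which is at most $\|\delta\|$. So the normalized weights are within $\ell_1$ distance $\|\delta\|$ of the uniform ones. Since $f$ is bounded by 1 and 1-Lipschitz, the first claim follows.

Let $M=\frac1B\sum_j\omega_j$ and $\varphi(\tau_1)=\mathbb E[1/M\mid\tau_1]$. By symmetry and a change of measure in $\tau_1$,
$$\mathbb E\sum_i\frac{\omega_i}{BM}f(\tau_i|\tilde\theta)=\mathbb E_{\tilde\theta}\big[\varphi\, f(\cdot|\tilde\theta)\big].$$
We have $1/M=1-(M-1)+(M-1)^2/M$ and $\mathbb E\omega_j=1$, so
$$\varphi(\tau_1)=1+\frac{1-\omega_1}B+\mathbb E\Big[\frac{(M-1)^2}M\,\Big|\,\tau_1\Big].$$
Suppose $\|\delta\|\le1$. Then $M\ge1/e$ and $|\omega_j-1|\le(e-1)\|\delta\|$. By independence, the last term is at most $e(e-1)^2\|\delta\|^2/B$. Also $|1-\omega_1-z_1|\le(e-2)\|\delta\|^2$. Adding these errors gives
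$$\big|\varphi(\tau_1)-1-\langle\sigma(\tau_1|\tilde\theta),\delta\rangle/B\big|\le10\|\delta\|^2/B,$$
which proves the second claim. If $\|\delta\|>1$, the norm in that claim is at most $2+\|\delta\|\le3\|\delta\|^2$. The last claim follows from $\mathbb E_\theta\sigma(\cdot|\theta)=0$. ∎

**Lemma A.1.** *If $\beta\le1$, then for $t\le m$ and $j\ge0$,*
$$S_tF=I-P^t,\qquad\|S_t\|\le\lambda,\qquad\|F^{1/2}S_t\|\le\sqrt\lambda,\qquad\|F^{1/2}P^j\|^2\le\frac1{\beta(j+1)} .$$

*Proof.* The matrices commute and $0\preceq P\preceq I$, which gives the first two claims. The third follows from $FS_t^2=(I-P^t)S_t$. The fourth follows from $z(1-z)^j\le1/(j+1)$ on $[0,1]$. ∎

### Ancillary Lemmas

We first show that the self-normalized inner loop stays close to a linear recursion.

**Lemma A.2.** *Assume (1), and condition on $\tilde\theta$ and $\hat\mu$. Let $U\ge1$ satisfy $\eta\le1/(260BU\lambda)$ and $\|S_t\hat\mu\|\le3U$ for all $t\le m$. Then $u_m=S_m\hat\mu+b+n$, where $\mathbb En=0$ and $\mathbb E\|n\|^2\le U^2$. Moreover, with probability at least $1-4e^{-\iota}$,*
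$$\|u_m\|\le5U,\qquad\|b\|\le260B\eta\lambda U^2,\qquad\|b+n\|_F\le3U/\sqrt\lambda .$$

*Proof.* Let $\mathbb E_t$ denote expectation given everything that precedes mini-batch $t$, and set
$$n_t=c\big(\Delta_t[\sigma]-\mathbb E_t\Delta_t[\sigma]\big),\qquad b_t=\Delta_t[g]+c\,\mathbb E_t\Delta_t[\sigma]+Fu_t .$$
The update reads $u_{t+1}=Pu_t+\beta(\hat\mu+b_t+n_t)$. Hence
$$u_t=S_t\hat\mu+\beta\sum_{j<t}P^{t-1-j}(b_j+n_j). \tag{2}$$
Let $\nu$ be the first $t$ with $\|u_t\|>5U$, or $\infty$ if there is none. For $j<\nu$, Lemma 3.1 and $c\eta=B$ give
$$\|n_j\|\le4B\|u_j\|\le20BU,\qquad\|b_j\|\le2\eta\|u_j\|+10B\eta\|u_j\|^2\le260B\eta U^2\le U/\lambda .$$

Define $n^{(t)}=\beta\sum_{j<t}P^{t-1-j}n_j\mathbf 1\{j<\nu\}$, $n=n^{(m)}$ and $b=u_m-S_m\hat\mu-n$. For fixed $t$, the summands of $n^{(t)}$ are martingale differences. The squares of their bounds add up to at most
$$\frac{400B^2U^2\lambda^2}m\le\frac{U^2}{2\iota(1+\ln m)} .$$
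This gives the two moment claims. By Pinelis' inequality, it also gives $\Pr(\|n^{(t)}\|>U)\le2e^{-\iota}/m$.

For $F^{1/2}n$, Lemma A.1 bounds the corresponding sum by $400B^2U^2\beta(1+\ln m)\le U^2/(2\iota\lambda)$. So $\Pr(\|n\|_F>U/\sqrt\lambda)\le2e^{-\iota}$.

Exclude these events, whose total probability is at most $4e^{-\iota}$. If $\nu\le m$, then (2) gives $\|u_\nu\|\le3U+U+U$, a contradiction. So $\nu=\infty$ and $b=\beta\sum_{j<m}P^{m-1-j}b_j$. This proves the first two bounds. For the third, Lemma A.1 gives
$$\|b\|_F\le\frac U\lambda\sum_{j<m}\sqrt{\frac\beta{j+1}}\le\frac{2U}{\sqrt\lambda}.\qquad∎$$

**Lemma A.3** (An epoch is a natural gradient step). *Suppose Assumption 4.1 and (1) hold, with $\zeta:=D/\sqrt\lambda\ge\epsilon_{\rm app}$, $\eta\le1/(260BD\lambda)$ and $N\ge2\iota(2+c_0)^2\lambda^2$. Given $\tilde\theta$, with probability at least $1-6e^{-\iota}$,*
$$\|u_m\|\le5D,\qquad\mathcal L_{\tilde\theta}(u_m)\le(7\zeta)^2 .$$

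*Proof.* Take $w$ from Assumption 4.1. For every $u$, Cauchy–Schwarz gives
$$|\langle\nabla J(\tilde\theta)-Fw,u\rangle|=\Big|\mathbb E_{\tilde\theta}\sum_h\big(A^{\tilde\theta}-\langle\psi_{\tilde\theta},w\rangle\big)\langle\psi_{\tilde\theta},u\rangle\Big|\le\zeta\|u\|_F .$$
Hence $\nabla J(\tilde\theta)=Fw+F^{1/2}z$ for some $z$ with $\|z\|\le\zeta$, and
$$S_t\hat\mu=(I-P^t)w+S_tF^{1/2}z+S_t\xi .$$
By Pinelis' inequality, $\|\xi\|\le D/\lambda$ with probability at least $1-2e^{-\iota}$. On this event, Lemma A.1 gives $\|S_t\hat\mu\|\le3D$ and $\|S_m\hat\mu-w\|_F\le3\zeta$. Lemma A.2 with $U=D$ then gives $\|u_m\|\le5D$ and $\|u_m-w\|_F\le6\zeta$. Finally, $\mathcal L_{\tilde\theta}(u_m)^{1/2}\le\mathcal L_{\tilde\theta}(w)^{1/2}+\|u_m-w\|_F$. ∎

An on-policy loss does not control actions that have become rare. The next lemma shows that this does no harm. If an action becomes rare, the value of its state has already nearly reached what $\pi^\circ$ would obtain with that action, and afterwards that value can hardly decrease.

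**Lemma A.4.** *Suppose Assumption 4.2 holds. Let $\tilde\theta^{k+1}=\tilde\theta^k+\eta u^k$ be any fixed sequence with $\|u^k\|\le U$ and $\mathcal L_{\tilde\theta^k}(u^k)\le z^2$ for $k<K$. Then*
$$J(\pi^\circ)-J(\tilde\theta^K)\le\frac{H\ln(1+\kappa)}{\eta K}+(1+\ln K)z\sqrt\Gamma+\frac{\eta K\Gamma z^2}2+H\eta U^2\Big(\frac12+2\eta K\Big).$$

*Proof.* Index by $k$ the quantities of $\tilde\theta^k$ and by $\circ$ those of $\pi^\circ$. Let $e_k=A^k-\langle\psi_k,u^k\rangle$.

*One-step bounds.* Smoothness of the log-policy gives, at every state-action pair,
$$A^k\le\frac1\eta\ln\frac{\pi_{k+1}}{\pi_k}+|e_k|+\frac{\eta U^2}2 . \tag{3}$$
For a state $s$ at step $h$, we have $\langle\nabla V^k(s),u^k\rangle=\mathbb E_k[\sum_{i\ge h}A^k(A^k-e_k)\mid s_h=s]$. Since $A(A-e)\ge-e^2/4$ and $\|\nabla^2V\|\le2$,
$$V^k(s)-V^{k+1}(s)\le\frac\eta4\,\mathbb E_k\Big[\sum_{i\ge h}e_k^2\,\Big|\,s_h=s\Big]+\eta^2U^2 . \tag{4}$$

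*Change of measure.* From now on, the trajectory is drawn from $\pi^\circ$, and $\mathbb E$ denotes its expectation. Let
$$\Lambda_h=(H-h)\ln(1+\kappa),\qquad\ell_{k,h}=\ln\frac{\pi_k(a_h|s_h)}{\pi_0(a_h|s_h)} .$$
Set $K_0=K$. Let $K_{h+1}$ be the first $k<K_h$ with $\ell_{k,h}<-\Lambda_{h+1}$, or $K_h$ if there is none. Then $K_{h+1}\ge1$, and $K_{h+1}$ is determined by the history through $a_h$.

If $k<K_{h+1}$, then $\pi^\circ(a_i|s_i)/\pi_k(a_i|s_i)\le(1+\kappa)^{H-i}$ for all $i\le h$. The likelihood ratio of the history through $s_{h+1}$ is then at most $\Gamma/H$. Put $Z_h=\sum_{k<K_h}\big(V^k(s_h)-V^{k+1}(s_h)\big)_+$. Changing measure, and using Cauchy–Schwarz for the first bound and (4) for the second, we obtain
$$\sum_h\mathbb E\big[\mathbf 1\{k<K_{h+1}\}\,|e_k(s_h,a_h)|\big]\le z\sqrt\Gamma,\qquad\mathbb EZ_h\le K\Big(\frac{\eta\Gamma z^2}{4H}+\eta^2U^2\Big). \tag{5}$$

*Backward recursion.* Let $X_H=0$. For $h<H$, let $X_h$ be the smallest non-negative number such that
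$$\sum_{k<n}\big(V^\circ(s_h)-V^k(s_h)\big)\le\frac{\Lambda_h}\eta+nX_h\qquad\text{for all }1\le n\le K_h .$$
Fix $h$, let $\mathcal G$ be the history through $a_h$, and set
$$d_k=Q^\circ(s_h,a_h)-V^k(s_h)=A^k(s_h,a_h)+\mathbb E\big[V^\circ(s_{h+1})-V^k(s_{h+1})\mid\mathcal G\big].$$
Summing (3) and using the definition of $X_{h+1}$, we find for $n\le K_{h+1}$ that
$$\sum_{k<n}d_k\le\frac{\ell_{n,h}+\Lambda_{h+1}}\eta+nY_h,\qquad Y_h:=\mathbb E[X_{h+1}\mid\mathcal G]+\frac{\eta U^2}2+\sum_{k<K_{h+1}}\frac{|e_k(s_h,a_h)|}{k+1}. \tag{6}$$

Suppose $n_0:=K_{h+1}<K_h$. At $n=n_0$, the first term of the bound in (6) is negative. So $\sum_{k<n_0}d_k\le n_0Y_h$, and some $k_0<n_0$ has $d_{k_0}\le Y_h$. For $n_0\le k<K_h$, it follows that
$$d_k=d_{k_0}+V^{k_0}(s_h)-V^k(s_h)\le Y_h+Z_h .$$
Whether or not $K_{h+1}<K_h$, we therefore have, for all $n\le K_h$,
$$\sum_{k<n}d_k\le\frac{(\ell_{n,h})_++\Lambda_{h+1}}\eta+n(Y_h+Z_h).$$

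Now average over $a_h\sim\pi^\circ(\cdot|s_h)$, on which $K_h$ does not depend. The average of $d_k$ is $V^\circ(s_h)-V^k(s_h)$. By Jensen's inequality, the average of $(\ell_{n,h})_+$ is at most $\ln(1+\int\pi^\circ\pi_n/\pi_0)\le\ln(1+\kappa)$. By the definition of $X_h$, this gives $\mathbb EX_h\le\mathbb EY_h+\mathbb EZ_h$. Iterating over $h$ and using (5),
$$\mathbb EX_0\le\frac{H\eta U^2}2+(1+\ln K)z\sqrt\Gamma+\sum_{h<H}\mathbb EZ_h .$$

Finally, $V^K(s_0)\ge V^k(s_0)-Z_0$ for every $k<K$. Hence $J(\pi^\circ)-J(\tilde\theta^K)\le\Lambda_0/(\eta K)+\mathbb EX_0+\mathbb EZ_0$. The claim follows from (5) and $H+1\le2H$. ∎

### Main Theorems

**Proof of Theorem 4.3.** Lemma A.3 applies with $\zeta=\epsilon/\sqrt\Gamma$. With probability at least $1-\rho$, its conclusion holds in all $K$ epochs. Apply Lemma A.4 to the realized snapshots, with $U=5D$ and $z=7\zeta$. We have $1/\epsilon\le\eta K\le2/\epsilon$ and $H\eta U^2\le\epsilon^2/10$. The four terms of the lemma are therefore at most $\epsilon H\ln(1+\kappa)$, $7\epsilon(1+\ln K)$, $49\epsilon$ and $\epsilon$. ∎

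**Proof of Theorem 4.5.** Since $\|\hat\mu\|\le1$, Lemma A.2 applies with $U=\lambda$. Its bounds hold in all epochs except on an event of probability at most $\epsilon$.

In epoch $k$, let $w=F^{-1}\nabla J(\tilde\theta^k)$ and $\bar\sigma=\mathbb E_{\pi^\circ}\sigma(\cdot|\tilde\theta^k)$, so that $\|\bar\sigma\|\le1$. Outside the exceptional event,
$$u_m=w-P^mw+b+(S_m\xi+n),\qquad\|P^mw\|\le e^{-\mu\lambda}/\mu\le\epsilon,\qquad\|b\|\le\epsilon .$$
Let $\Xi_k=\langle\bar\sigma,S_m\xi+n\rangle$ and $\mathcal K_k=\mathrm{KL}(p_{\pi^\circ}\|p_{\tilde\theta^k})$. Smoothness of the log-policy gives $\eta\langle\bar\sigma,u_m\rangle\le\mathcal K_k-\mathcal K_{k+1}+\frac{25}2\eta^2\lambda^2$, and $\frac{25}2\eta\lambda^2\le\epsilon$. By the performance difference identity and Assumption 4.4,
$$J(\pi^\circ)-J(\tilde\theta^k)\le\epsilon_{\rm bias}+\langle\bar\sigma,w\rangle\le\epsilon_{\rm bias}+3\epsilon+\frac{\mathcal K_k-\mathcal K_{k+1}}\eta-\Xi_k .$$

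Average over $k$. The telescoping term contributes at most $\mathcal K/(\eta K)\le\epsilon$. The $\Xi_k$ are martingale differences on the whole probability space, with second moments at most $4\lambda^2$. So $\mathbb E|\frac1K\sum_k\Xi_k|\le2\lambda/\sqrt K\le\epsilon$. The exceptional event contributes at most another $\epsilon$. ∎

**Proof of Theorem 7.1.** Let $\Phi=x+y$ and $\mathcal T=\{\theta:\Phi\le1/10\}$. With $Z=1+x+xy$,
$$J=\frac{1/2+xy}Z,\qquad\nabla J=\frac xZ\big(-J\phi+y(1-J)(\phi+\phi')\big).$$
Thus $J\le\frac12$ exactly when $y\le1$. On $\mathcal T$ we have $Z\le1.11$ and $J\ge0.45$, so for $f\in\{\phi,\phi'\}$,
$$\langle f,\nabla J\rangle\le\frac x{8Z}\big(-J+3y(1-J)\big)\le-\frac x{32}. \tag{7}$$

Fix a snapshot $\tilde\theta\in\mathcal T$. From now on, $x$ and $\Phi$ denote the values at $\tilde\theta$, we assume $\chi\le1$, and $O(\cdot)$ hides constants that depend only on $T$.

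*The exact path.* Let $\bar\theta_t$ be exact gradient ascent from $\tilde\theta$ with step $\alpha$. By (7) it remains in $\mathcal T$. It also remains within distance $T$ of $\tilde\theta$, so $x(\bar\theta_t)\ge xe^{-T/2}$. Therefore
$$\langle f,\bar\theta_m-\tilde\theta\rangle\le-\gamma x,\qquad\gamma:=Te^{-T/2}/32 . \tag{8}$$

*The noise.* On the ball of radius $T+1$ around $\tilde\theta$, the last two actions have probability $O(x)$, and the score of the first action has norm $O(x)$. Hence $\|\nabla J\|$, $\operatorname{tr}F$ and $\|\nabla^2J\|$ are all $O(x)$ there, using $\nabla^2J=\mathbb E[r(\psi\psi^\top-F)]$. In particular, $\mathbb E\|\xi\|^2=O(\chi x)$.

One sample contributes $(r+c)\big[(\psi_\theta-\psi_{\tilde\theta})+(1-\omega)\psi_{\tilde\theta}\big]$ to the correction. On the ball, $\|\psi_\theta-\psi_{\tilde\theta}\|=O(x\|\theta-\tilde\theta\|)$, $|1-\omega|=O(\|\theta-\tilde\theta\|)$ and $\mathbb E_\theta\|\psi_{\tilde\theta}\|^2=O(x)$. So $v_t=\nabla J(\theta_t)+\xi+n_t$, where
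$$\mathbb E_tn_t=0,\qquad\mathbb E_t\|n_t\|^2=O\big(m\chi x\|\theta_t-\tilde\theta\|^2\big).$$

*The deviation.* Write $d_t=\theta_t-\bar\theta_t=\alpha t\xi+E_t$, where
$$E_t=\alpha\sum_{j<t}\big(\nabla J(\theta_j)-\nabla J(\bar\theta_j)+n_j\big).$$
Let $\nu$ be the first $t$ with $\|d_t\|>1$, capped at $m$, and let $M_t=\mathbb E\|d_{t\wedge\nu}\|^2$. For $j<\nu$, the iterate $\theta_j$ lies in the ball, and $\|\theta_j-\tilde\theta\|^2\le2\|d_j\|^2+O(x^2)$. Cauchy–Schwarz for the drift and orthogonality for the noise give
$$\mathbb E\|E_{t\wedge\nu}\|^2\le O(x^2+\chi x)\,\frac1m\sum_{j<t}M_j+O(\chi x^3). \tag{9}$$
It follows that $M_t\le O(\chi x)+\frac{O(1)}m\sum_{j<t}M_j$, and Grönwall's inequality yields $M_t=O(\chi x)$. Substituting this into (9) gives $\mathbb E\|E_\nu\|^2=O(\chi x^2)$.

Let $\mathcal B=\{\|d_\nu\|>1\}$. This event requires $\|E_\nu\|>\frac12$ or $\|T\xi\|>\frac12$. The first has probability $O(\chi x^2)$ by Markov's inequality. For small $\chi$, the vector $T\xi$ is a sum of independent centred vectors of norm at most $2T\chi\le\frac18$, with total variance $O(\chi x)$. Apply Bennett's inequality with $t=\frac14$ and $b=\frac18$ to both coordinates and both signs. This bounds the second probability by $O(\chi^2x^2)$. Thus $\Pr(\mathcal B)=O(\chi x^2)$.

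*A supermartingale.* Let $d'=T\xi+E_\nu$. Then $\|\mathbb Ed'\|=O(\sqrt\chi\,x)$ and $\mathbb E\|d'\|^2=O(\chi x)$. Outside $\mathcal B$, we have $d_m=d'$ and $\|d'\|\le1$. The function $1+z+z^2$ is positive everywhere and is at least $e^z$ for $|z|\le1$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal B^c}e^{\langle f,d_m\rangle}\big]\le1+O(\sqrt\chi\,x).$$
Combining this with (8) and $x\le\Phi$, we get
$$\mathbb E\big[\mathbf 1_{\mathcal B^c}\Phi(\theta_m)+\mathbf 1_{\mathcal B}\big]\le\Phi\Big(e^{-\gamma x}\big(1+O(\sqrt\chi\,x)\big)+O(\chi x)\Big)\le\Phi$$
once $\chi\le\chi_0(T)$.

Consider the process $\Phi(\tilde\theta^k)$, set to 1 when $\mathcal B$ occurs and stopped when it exceeds $1/10$. It is a non-negative supermartingale that starts at $1/100$. By the maximal inequality, it ever exceeds $1/10$ with probability at most $1/10$. Otherwise, every iterate is within distance 1 of $\mathcal T$. Then $y\le e^{1/2}/10<1$ throughout, and so $J\le\frac12$. ∎

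## Appendix B: Applicability to Log-Linear Policies

Let $\pi_\theta(a|s)\propto e^{\langle\theta,\phi(s,a)\rangle}$, with features scaled so that $\|\phi\|\le1/(2H)$. The score is the centred feature, whose norm is at most $1/H$. Its derivative is minus the feature covariance, whose norm is at most $1/(4H^2)$. So Assumption 2.1 holds.

Suppose that, for each $\theta$, $Q^\theta(s,a)$ equals $\langle w_\theta,\phi(s,a)\rangle$ plus a function of $s$, with $\|w_\theta\|\le D$. This covers tabular softmax policies and linear MDPs. Centring over actions gives $A^\theta=\langle\psi_\theta,w_\theta\rangle$, so Assumption 4.1 holds with $\epsilon_{\rm app}=0$.

With finitely many actions and $\tilde\theta^0=0$, an optimal policy satisfies Assumption 4.2. Theorem 4.3 then guarantees any prescribed accuracy with respect to the optimal value, even though the Fisher matrix vanishes as the policy becomes deterministic.
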